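# A Short Proof of Polynomial Approximation Proximity for Shallow Universal Polynomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow universal polynomial networks (SUPNs) have one hidden layer, in which each neuron applies $\tanh$ to a trainable polynomial. Their main theoretical guarantee, due to Morrow et al., is that a single neuron matches the best approximation from a given polynomial space, to any relative tolerance and in weighted Sobolev norms of every order. The published argument estimates the derivatives of the neuron with Faà di Bruno's formula and Bell polynomials. We prove the full theorem from one identity and the boundedness of continuous functions on compact sets. The error of a neuron with inner scale $t$ equals $t^2$ times a function that is jointly smooth in $t$ and the input, so all derivatives are controlled at once and none has to be computed. Separately, we give closed-form weights for every Sobolev order $k$. These replace a choice in the published argument that is too small when $k\ge 3$.

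## 1 Introduction

Surrogate models in scientific computing must often reproduce the derivatives of a function as well as its values, for instance when they are inserted into a differential equation. Polynomials have a mature theory for this purpose, and it is useful to know when a neural architecture inherits that theory. Morrow et al. (2026a) introduced *shallow universal polynomial networks* (SUPNs), which do. Their polynomial approximation proximity theorem (Theorem 3.3 of that paper) places a one-neuron SUPN arbitrarily close to a near-best polynomial in a Sobolev norm of any order. Their quasi-optimal parameters and convergence rates rest on this theorem, and later work on physics-informed SUPNs builds on the same theory (Morrow et al., 2026b).

The network in the theorem is $t^{-1}\tanh(tq)$, where $q$ is a polynomial and $t$ is small. We keep this construction, whose underlying idea is classical. Difference quotients with respect to an inner weight are used by Leshno et al. (1993) and Mhaskar (1996); see also Pinkus (1999). Kidger & Lyons (2020, Lemma 4.1) use a single rescaled neuron to approximate the identity uniformly.

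The work lies in controlling derivatives, and we know of two earlier routes. Morrow et al. (2026a, Appendix F) treat positive Sobolev orders separately from order zero. They expand derivatives by Faà di Bruno's formula and bound the resulting Bell polynomials and derivatives of $\tanh$. Alternatively, one can first show that a neuron approximates the identity in $W^{k,\infty}$, as in Gühring & Raslan (2021, Proposition 4.7), Mahan et al. (2021), or De Ryck et al. (2021, Lemma 3.1). One then substitutes $q$ using a Sobolev estimate for compositions, such as Lemma A.7 of De Ryck et al. This second route is short if both results are quoted. Written out, it needs an order-by-order estimate in one variable followed by a higher-order chain-rule bound.

Our proof needs neither step. We factor the Taylor remainder of $\tanh$ as $y^3$ times a smooth function, which is the standard device behind Hadamard's lemma, and we regard $t$ as one more variable. The small factor $t^2$ then stands outside every derivative, and compactness bounds what remains. The tools are elementary and old; our contribution is the observation that they prove the whole theorem.

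Section 2 fixes the approximation spaces and norms. Section 3.1 contains the complete proof. Section 3.2 adds closed-form weights, and Section 4 concludes. The appendices list notation and verify the closed-form bound, which the main proof does not use.

## 2 Function approximation

Throughout, $\Omega\subset\mathbb R^D$ is compact, $\mu$ is a probability measure on $\Omega$, $k\in\mathbb N_0$, and $1\le p\le\infty$. *Smooth* means infinitely differentiable.

### 2.1 Polynomials

Let $T_m$ be the Chebyshev polynomial of degree $m$. For a finite set $\Lambda\subset\mathbb N_0^D$, write

$$
T_{\boldsymbol m}(\boldsymbol x)=\prod_{d=1}^D T_{m_d}(x_d),
\qquad
\mathbb P_\Lambda=\operatorname{span}\{T_{\boldsymbol m}:\boldsymbol m\in\Lambda\}.
$$

We do not require $\Lambda$ to be downward closed.

### 2.2 Best approximation error

As in Morrow et al. (2026a), $W^{k,p}_\mu(\Omega)$ is the space of functions with weak derivatives up to order $k$ in $L^p_\mu(\Omega)$. Its norm and the best polynomial approximation error are

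$$
\|f\|_{W^{k,p}_\mu}=\max_{|\boldsymbol\beta|\le k}\|\partial^{\boldsymbol\beta}f\|_{L^p_\mu},
\qquad
\epsilon_\Lambda(f)=\inf_{q\in\mathbb P_\Lambda}\|f-q\|_{W^{k,p}_\mu}.
$$

For $g$ smooth on $\mathbb R^D$, we set

$$
\|g\|_{W^{k,\infty}}=\max_{|\boldsymbol\beta|\le k}\ \max_{\boldsymbol x\in\Omega}|\partial^{\boldsymbol\beta}g(\boldsymbol x)|.
$$

This is a maximum over all of $\Omega$, so our bounds also hold for essential suprema. Since $\mu(\Omega)=1$,

$$
\|g\|_{W^{k,p}_\mu}\le\|g\|_{W^{k,\infty}}. \tag{1}
$$

## 3 Shallow universal polynomial networks (SUPNs)

A SUPN of width $N$ is a function

$$
f_{N,\Lambda}(\boldsymbol x)=\sum_{n=1}^N c_n\tanh\Big(\sum_{\boldsymbol m\in\Lambda}a_{n,\boldsymbol m}T_{\boldsymbol m}(\boldsymbol x)\Big),
$$

with $P=N(|\Lambda|+1)$ real parameters. If $q=\sum_{\boldsymbol m\in\Lambda}\alpha_{\boldsymbol m}T_{\boldsymbol m}$ and $t>0$, then $t^{-1}\tanh(tq)$ is the width-one SUPN with $c_1=1/t$ and $a_{1,\boldsymbol m}=t\alpha_{\boldsymbol m}$.

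### 3.1 Polynomial approximation bounds

The following is Theorem 3.3 of Morrow et al. (2026a), with its two cases combined through a tolerance $\eta$.

**Theorem 3.1 (Polynomial approximation proximity).** *Let $f\in W^{k,p}_\mu(\Omega)$ be real-valued and let $\delta>0$. Put*

$$
\eta=\begin{cases}\delta\,\epsilon_\Lambda(f),&\text{if }\epsilon_\Lambda(f)>0,\\ \delta,&\text{if }\epsilon_\Lambda(f)=0.\end{cases}
$$

*Then some $\tilde q\in\mathbb P_\Lambda$ and some SUPN $f_{1,\Lambda}$ with $P=|\Lambda|+1$ parameters satisfy*

$$
\|f-\tilde q\|_{W^{k,p}_\mu}<\epsilon_\Lambda(f)+\eta \tag{2}
$$

*and*

$$
\|f_{1,\Lambda}-\tilde q\|_{W^{k,\infty}}<\eta. \tag{3}
$$

*Proof.* Since $\epsilon_\Lambda(f)$ is an infimum and $\eta>0$, we can fix $\tilde q\in\mathbb P_\Lambda$ satisfying (2).

Near zero, $\tanh$ has the convergent power series $y-y^3/3+\cdots$. Hence $h(y)=(y-\tanh y)/y^3$ extends to a smooth function on $\mathbb R$, with $h(0)=1/3$. For $t>0$,

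$$
\tilde q(\boldsymbol x)-\frac{\tanh(t\tilde q(\boldsymbol x))}{t}=t^2H(t,\boldsymbol x),
\qquad
H(t,\boldsymbol x):=\tilde q(\boldsymbol x)^3\,h\big(t\tilde q(\boldsymbol x)\big). \tag{4}
$$

The function $H$ is smooth on all of $\mathbb R\times\mathbb R^D$, including $t=0$. Its finitely many derivatives $\partial_{\boldsymbol x}^{\boldsymbol\beta}H$ with $|\boldsymbol\beta|\le k$ are therefore bounded in absolute value by one constant $C$ on the compact set $[0,1]\times\Omega$. By (4),

$$
\big\|t^{-1}\tanh(t\tilde q)-\tilde q\big\|_{W^{k,\infty}}\le Ct^2,
\qquad 0<t\le1. \tag{5}
$$

Take $f_{1,\Lambda}=t^{-1}\tanh(t\tilde q)$ for any $t\in(0,1]$ with $Ct^2<\eta$. $\square$

The only property of compositions used here is that they preserve smoothness, which is already what makes the norm in (3) meaningful. The error bound for the network itself (Morrow et al., 2026a, Corollary 3.1) now follows as in the original paper.

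**Corollary 3.1.** *In the setting of Theorem 3.1, some SUPN with $|\Lambda|+1$ parameters satisfies $\|f-f_{1,\Lambda}\|_{W^{k,p}_\mu}<\epsilon_\Lambda(f)+\eta$.*

*Proof.* Replacing $\delta$ by $\delta/2$ halves $\eta$. Add the resulting bounds (2) and (3), using (1). $\square$

**Remark 3.1 (Size of the weights).** The space $\mathbb P_\Lambda$ is finite-dimensional, so the infimum $\epsilon_\Lambda(f)$ is attained. If $\tilde q$ is a minimizer, then $C$ does not depend on $\delta$. Thus (5) allows an outer weight $S=1/t=O(\delta^{-1/2})$ as $\delta\to0$, for every $k$.

This order is sharp for the construction. At any point where $\tilde q(\boldsymbol x)\neq0$, identity (4) gives

$$
\big|S\tanh(\tilde q(\boldsymbol x)/S)-\tilde q(\boldsymbol x)\big|\sim\frac{|\tilde q(\boldsymbol x)|^3}{3S^2},
\qquad S\to\infty.
$$

For $\eta\le1$, Appendix F of Morrow et al. (2026a) takes $S=K\eta^{-1/k}$, where $K$ is independent of $\eta$ once $\tilde q$ is fixed. The error is then of order $\eta^{2/k}$, which exceeds $\eta$ when $k\ge3$ and $\eta$ is small. That scale must therefore be enlarged, although the statement of the theorem is unaffected.

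**Remark 3.2 (Other activations and bases).** Estimate (5) holds for any smooth function in place of $\tilde q$. Moreover, any smooth activation with $\sigma(0)=0$ and $\sigma'(0)=1$ satisfies

$$
\sigma(y)=y+y^2\int_0^1(1-s)\,\sigma''(sy)\,\mathrm ds.
$$

The integral is smooth in $y$, so the same proof applies to $\sigma$, with $Ct$ in place of $Ct^2$.

### 3.2 Constructive bounds

Theorem 3.1 does not ask for the value of $C$. In applications, however, one may want to read the weights directly from the Chebyshev coefficients. The next result does this on the reference cube.

**Theorem 3.2 (Constructive SUPN in $W^{k,\infty}$ norm).** *Suppose $\Omega\subset[-1,1]^D$. Let $q=\sum_{\boldsymbol m\in\Lambda}\alpha_{\boldsymbol m}T_{\boldsymbol m}$ and $R=\sum_{\boldsymbol m\in\Lambda}|\alpha_{\boldsymbol m}|$. For $S>0$, let $f_{1,\Lambda}$ have weights $c_1=S$ and $a_{1,\boldsymbol m}=\alpha_{\boldsymbol m}/S$.*

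*(a) For every $S>0$,*

$$
\|f_{1,\Lambda}-q\|_{L^\infty}\le\frac{R^3}{3S^2}.
$$

*(b) Let $n\ge1$ satisfy $m_1^2+\dots+m_D^2\le n^2$ for all $\boldsymbol m\in\Lambda$. If $S\ge eR$, then for every $k\in\mathbb N_0$,*

$$
\|f_{1,\Lambda}-q\|_{W^{k,\infty}}\le\frac{k!\,n^{2k}(eR)^3}{S^2}.
$$

*Proof.* For real $y$,

$$
|y-\tanh y|=\int_0^{|y|}\tanh^2s\,\mathrm ds\le\frac{|y|^3}{3}.
$$

Substituting $y=q(\boldsymbol x)/S$ and using $|q|\le R$ on $\Omega$ proves (a). Part (b) is the same estimate in the complex domain and is proved in Appendix B. $\square$

If $R=0$, the network is exact. If $R>0$, part (a) shows that $S=\sqrt{R^3/\eta}$ achieves (3) for $k=0$ and $\tilde q=q$. This recovers the scale in the constructive $L^2_\mu$ and $L^\infty$ results of Morrow et al. (2026a, Theorems 3.4 and 3.5), by essentially their calculation. For arbitrary $k$, part (b) shows that it suffices to take

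$$
S>\max\Big\{eR,\ n^k\sqrt{k!\,(eR)^3/\eta}\Big\}.
$$

## 4 Conclusion and future work

The polynomial approximation proximity theorem follows from identity (4) and compactness. One argument covers every compact domain, probability measure, exponent $p$, and Sobolev order, including mixed derivatives and the case $\epsilon_\Lambda(f)=0$. It keeps the original parameter count and gives outer weights of size $O(\delta^{-1/2})$.

The proof uses $\tanh$ only where it is nearly linear. It therefore cannot explain the advantage over polynomial projection that Morrow et al. (2026a) observe on some nonsmooth targets. An analysis of saturated neurons is a natural next step.

## Appendix A: Symbols and notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | Number of inputs | $\epsilon_\Lambda(f)$ | Best error over $\mathbb P_\Lambda$ |
| $\Lambda$ | Finite multi-index set | $\delta,\ \eta$ | Relative and absolute tolerances |
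| $N,\ P$ | Width and parameter count | $t,\ S=1/t$ | Inner scale and outer weight |
| $k,\ p$ | Sobolev order and exponent | $R$ | Sum of absolute Chebyshev coefficients |

## Appendix B: Proof of the constructive Sobolev-norm bound

We prove Theorem 3.2(b) using two classical inequalities.

- **Markov's inequality** (Rivlin, 1990). A univariate polynomial $u$ of degree at most $m$ satisfies $\max_{[-1,1]}|u'|\le m^2\max_{[-1,1]}|u|$.
- **Cauchy's inequalities** (Hörmander, 1990, Section 2.2). If $E$ is holomorphic near the polydisc $\Delta=\{\boldsymbol z\in\mathbb C^D:\max_d|z_d-x_d|\le r\}$, then $|\partial^{\boldsymbol\beta}E(\boldsymbol x)|\le\boldsymbol\beta!\,r^{-|\boldsymbol\beta|}\max_\Delta|E|$.

Fix $\boldsymbol x\in\Omega$, and let $\Delta$ be this polydisc with $r=n^{-2}$. Iterating Markov's inequality gives $|T_m^{(j)}|\le m^{2j}$ on $[-1,1]$ for $j\ge1$. Taylor expansion about $x_d$ then gives $|T_m(z_d)|\le e^{m^2r}$ for $\boldsymbol z\in\Delta$. Multiplying over $d$, we obtain $|T_{\boldsymbol m}|\le e$ on $\Delta$ for each $\boldsymbol m\in\Lambda$. Hence

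$$
|q|\le eR\le S\qquad\text{on }\Delta.
$$

For complex $w$ with $|w|\le1$, the power series of $\cosh$ and $\sinh$ give $|\cosh w|\ge2-\cosh1>0.45$ and

$$
|w\cosh w-\sinh w|\le|w|^3\sum_{j\ge1}\Big(\frac1{(2j)!}-\frac1{(2j+1)!}\Big)=e^{-1}|w|^3.
$$

Thus $\tanh$ is holomorphic near the closed unit disc. Since $e^{-1}<0.45$, it satisfies $|w-\tanh w|\le|w|^3$ on that disc.

Taking $w=q(\boldsymbol z)/S$, we see that $E=S\tanh(q/S)-q$ is holomorphic near $\Delta$ and that $|E|\le(eR)^3/S^2$ on $\Delta$. For $|\boldsymbol\beta|\le k$, Cauchy's inequalities now yield

$$
|\partial^{\boldsymbol\beta}E(\boldsymbol x)|
\le\boldsymbol\beta!\,n^{2|\boldsymbol\beta|}\frac{(eR)^3}{S^2}
\le\frac{k!\,n^{2k}(eR)^3}{S^2}.
$$

Since $\boldsymbol x\in\Omega$ was arbitrary, the bound follows. $\square$
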